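# Pseudo posteriors as averages of true posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pseudo posterior with exponent $\rho\in(0,1)$ is exactly the average of the true posteriors of a random prior, the normalized $\rho$-stable measure centred at the given prior. No other random prior has this property in all experiments, and for $\rho>1$ none has it, unless the given prior is degenerate. For almost every draw of the stable prior, the true posterior satisfies the entropy-free risk bound of the pseudo posterior, up to an additive logarithm and a random constant, simultaneously for all true densities. For i.i.d. observations, a prior mass condition on the original prior thus gives Hellinger contraction of this true posterior at the corresponding rate $\varepsilon_n$, provided $n\varepsilon_n^2\ge\log\log n$, without tests, sieves or covering numbers. Under additional conditions we also treat time averages and misspecified models.

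*AMS subject classifications:* Primary 62G20; secondary 62F15, 60G57.
*Keywords and phrases:* posterior contraction, tempering, prior mass, stable random measure.

## 1. Introduction

Let $\Pi$ be a prior on a set $\mathcal P$ of probability densities relative to a $\sigma$-finite measure $\mu$ on $(\mathcal X,\mathcal A)$, with $(x,p)\mapsto p(x)$ jointly measurable. The *pseudo posterior* with exponent $\rho>0$ is given by

$$d\Pi_\rho(p|\,X)\propto p^\rho(X)\,d\Pi(p). \tag{1}$$

For $\rho=1$ this is the *true posterior* $\Pi(\cdot|\,X)$. The observation $X$ has density $q$ and law $Q$, and $\mathrm E_q$ is the corresponding expectation. In the notation of [15],

$$R_\beta(p,q)=-\log\int p^\beta q^{1-\beta}d\mu,\qquad KL(p,q)=\int q\log\frac qp\,d\mu,\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu .$$

For $\rho<1$ the information inequality gives the risk bound

$$\mathrm E_q\int R_\rho(p,q)\,d\Pi_\rho(p|\,X)\le D(q):=-\mathrm E_q\log\int\Big(\frac pq\Big)^\rho(X)\,d\Pi(p); \tag{2}$$

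see [27], or the proof of Theorem 3.1 in [15]. The right side is at most $(\rho+c)\varepsilon^2$ under the prior mass condition

$$\Pi\big(p: KL(p,q)<\varepsilon^2\big)\ge e^{-c\varepsilon^2}. \tag{3}$$

The size of the model plays no role. For the true posterior there is no such bound [4], and one adds conditions on tests or entropy [10]. This is a main reason why so much theory has been developed for $\rho<1$, for instance in [26, 5, 2, 11, 17, 1]. Kruijer and van der Vaart [15] point out the price: it is unclear what the measures (1) mean. They have since been motivated by loss-based updating [6], and as approximations to posteriors given coarsened data [20].

We show that the exponent can be moved from the likelihood into the prior. Let $T_1<T_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, let $p_1,p_2,\ldots$ be an independent i.i.d. sequence from $\Pi$, and for $0<\rho<1$ define the *stable prior*

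$$G=\frac{\sum_jT_j^{-1/\rho}\delta_{p_j}}{\sum_jT_j^{-1/\rho}}. \tag{4}$$

It depends neither on the data nor on the sample size. We write $\mathrm P_G$ and $\mathrm E_G$ for probability and expectation relative to $(T_j,p_j)_{j\ge1}$. The starting point is the identity

$$\Pi_\rho(\cdot|\,x)=\mathrm E_G\,G(\cdot|\,x), \tag{5}$$

where $G(\cdot|\,x)$ is the true posterior of $G$. Section 3 proves this, together with two converses.

By Fubini's theorem, (5) transfers any risk bound at a given $q$ to most realizations of $G$. This does not yet produce a good prior, because the exceptional realizations depend on $q$ and there are uncountably many $q$. Our main result, Theorem 4.1, removes this dependence. For almost every $G$,

$$\mathrm E_q\int R_\rho(p,q)\,dG(p|\,X)\le D(q)+2\log\big(1+D(q)\big)+\xi\qquad\text{for all }q\text{ with }D(q)<\infty. \tag{6}$$

The variable $\xi$ is free of $q$, and has an exponential tail bound that involves only $\rho$. The coefficient 1 of $D(q)$ is the same as in (2), and in general no estimator with values in $\mathcal P$ can improve it. In Section 5 we deduce that one realization of $G$ serves all sample sizes. We also show there that, when the pseudo posterior has more than parametric spread, the average over $G$ in (5) can be replaced by an average over time. Section 6 concerns misspecification.

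The measure (4) is due to Kingman [13], and is a Pitman–Yor process [21]. The Poisson computation behind (5) is classical in the theory of spin glasses [22, 7]. Forms of it are used for discrete choice [8], for exact sampling [19] and for coding [18]. Theorem 3.1 is a statistical reading of that computation, and our contribution lies in the results built on it. That summability of a fractional power of the weights of a discrete prior can replace tests is known from [3, 25, 27]. The new step in (6) is a lower bound on the marginal likelihood of $G$ that holds under all $q$ at once. Discrete priors that attain good rates were constructed from nets, under conditions on the model, in [10, 12]. For prediction on a finite alphabet, the near optimality of discrete mixtures is proved in [24].

All our bounds concern the posterior of $G$. They say nothing about the true posterior of $\Pi$ itself, and we make no claim that $G$ is convenient for computation.

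## 2. Stable priors

In this section and the next, $\mathcal P$ may be any measurable space. For a probability measure $H$ on $\mathcal P$ write $Hf=\int f\,dH$. For $L\ge0$ with $0<HL<\infty$, let $H[L]$ be the probability measure proportional to $L\,dH$. Thus for $L(p)=p(x)$ we have $G(\cdot|\,x)=G[L]$ and $\Pi_\rho(\cdot|\,x)=\Pi[L^\rho]$. The law of (4) is denoted by $\mathrm{St}(\rho,\Pi)$. The three lemmas in this section are standard.

**Lemma 2.1.** *Let $v\ge0$ satisfy $\Pi v=1$. The points $(T_j/v(p_j),p_j)$ with $v(p_j)>0$ form a Poisson process on $(0,\infty)\times\mathcal P$ with intensity $dt\times v\,d\Pi$. In particular, $\inf_jT_j/v(p_j)$ is standard exponential.*

*Proof.* The points $(T_j,p_j)$ are Poisson with intensity $dt\times d\Pi$. Minus the logarithm of the Laplace functional of the new points, at a function $\phi\ge0$, is therefore

$$\int_{v>0}\int_0^\infty\big(1-e^{-\phi(t/v(p),p)}\big)\,dt\,d\Pi(p)=\int\!\!\int_0^\infty\big(1-e^{-\phi(s,p)}\big)\,ds\;v(p)\,d\Pi(p).\qquad\square$$

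More generally, let $w_0,w_1,\ldots$ be nonnegative random weights with sum 1. Given a prior $\Lambda$, define the *species sampling measure*

$$H_\Lambda=w_0\Lambda+\sum_{j\ge1}w_j\delta_{p_j}, \tag{7}$$

where the $p_j$ are i.i.d. from $\Lambda$ and independent of the weights. Set $\kappa=\mathrm E\sum_{j\ge1}w_j^2$. For the weights in (4) we have $\kappa=1-\rho$; see [21].

**Lemma 2.2.** *We have $\mathrm EH_\Lambda=\Lambda$, and for $f,g\in L_2(\Lambda)$,*

$$\operatorname{cov}(H_\Lambda f,H_\Lambda g)=\kappa\operatorname{cov}_\Lambda(f,g),\qquad \mathrm E\operatorname{cov}_{H_\Lambda}(f,g)=(1-\kappa)\operatorname{cov}_\Lambda(f,g).$$

*Proof.* Given the weights, $H_\Lambda f$ and $H_\Lambda g$ have means $\Lambda f$ and $\Lambda g$, and covariance $\sum_{j\ge1}w_j^2\operatorname{cov}_\Lambda(f,g)$. The left sides of the two identities add up to $\operatorname{cov}_\Lambda(f,g)$. □

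The last lemma refers to a model of densities. For a density $\tilde q$ that is positive $Q$-almost surely, define

$$D(q,\tilde q)=-\mathrm E_q\log\int(p/\tilde q)^\rho(X)\,d\Pi(p),$$

so that $D(q,q)=D(q)$.

**Lemma 2.3.** (i) *For probability densities $q,\nu$ and measurable $\phi\ge0$,*
$$\mathrm E_q\phi(X)\le KL(\nu,q)+\log\int e^\phi\nu\,d\mu.$$

(ii) *If $\mathrm E_q(p/\tilde q)^\rho\le1$ for every $p\in\mathcal P$, then $D(q,\tilde q)$ is well defined in $[0,\infty]$, and for every $\varepsilon>0$,*
$$D(q,\tilde q)\le\rho\varepsilon^2-\log\Pi\big(p:\mathrm E_q\log(\tilde q/p)<\varepsilon^2\big).$$

*Proof.* Part (i) is the information inequality, Lemma 2.4 in [15]. The first assertion of (ii) follows from $\log y\le y-1$. For the second, restrict $\Pi$ to the indicated set, normalize, and apply Jensen's inequality to the logarithm. The order of integration can then be changed, because $\rho\log(p/\tilde q)\le(p/\tilde q)^\rho$. □

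## 3. Representation

**Theorem 3.1.** *Let $0<\rho<1$, and let $L\ge0$ satisfy $0<\Pi L^\rho<\infty$. If $G\sim\mathrm{St}(\rho,\Pi)$, then $0<GL<\infty$ almost surely and $G[L]\sim\mathrm{St}(\rho,\Pi[L^\rho])$. Consequently (5) holds whenever its left side is defined, and for $f\in L_2(\Pi_\rho(\cdot|\,x))$,*

$$\mathrm E_G\operatorname{var}_{G(\cdot|x)}f=\rho\operatorname{var}_{\Pi_\rho(\cdot|x)}f,\qquad \operatorname{var}\Big(\int f\,dG(\cdot|\,x)\Big)=(1-\rho)\operatorname{var}_{\Pi_\rho(\cdot|x)}f. \tag{8}$$

*Proof.* With $v=L^\rho/\Pi L^\rho$,

$$T_j^{-1/\rho}L(p_j)=(\Pi L^\rho)^{1/\rho}\big(T_j/v(p_j)\big)^{-1/\rho}.$$

The first factor on the right cancels on normalization. By Lemma 2.1, what remains is the construction (4) with $v\,d\Pi$ in place of $d\Pi$. The moment formulas follow from Lemma 2.2. □

Thus the pseudo posterior is the mean opinion in a population of Bayesians, who see the same data and whose priors have mean $\Pi$. The weights of the members of the population are not updated. A hierarchical Bayesian, who does update them, recovers $\Pi(\cdot|\,x)$.

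Formula (8) gives a meaning to the spread. In regular problems the variance of the pseudo posterior is asymptotically too large by the factor $1/\rho$ [17]. By (8), in every model and for every sample size, exactly the fraction $\rho$ of this variance is the mean uncertainty of the individual Bayesians. The remainder is their disagreement, which is a real cost of using a single $G$.

Since $G$ does not depend on the experiment, it is natural to ask which other random priors work for all experiments. It is enough to require this for strictly positive simple functions $L$. Up to a constant, these are likelihoods of a single binary observation.

**Theorem 3.2.** *Suppose that $0<\Pi(B)<1$ for some $B$. Let $\rho>0$, and let $H$ be a random probability measure with $\mathrm EH[L]=\Pi[L^\rho]$ for every strictly positive simple $L$. Then $\rho\le1$. If $\rho=1$, then $H(B)=\Pi(B)$ almost surely, for every $B$. If $\rho<1$, then $H$ has the finite-dimensional distributions of $\mathrm{St}(\rho,\Pi)$.*

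*Proof.* The choice $L=1$ gives $\mathrm EH=\Pi$. Take $L=e^{t1_B}$, evaluate both measures at $B$, and differentiate at $t=0$. This gives

$$\mathrm E\,H(B)(1-H(B))=\rho\,\Pi(B)(1-\Pi(B)).$$

Hence $\operatorname{var}H(B)=(1-\rho)\Pi(B)(1-\Pi(B))$, which proves the first two assertions.

Let $\rho<1$. For simple $f$ with values in $[0,1]$ and $|s|<1$, take $L=1-sf$ and integrate the function $1/L$, to obtain

$$\mathrm E\frac1{1-sHf}=\frac{\Pi(1-sf)^{\rho-1}}{\Pi(1-sf)^\rho}.$$

(For indicators $f$ this is Lamperti's transform [16].) By Theorem 3.1 the same equation holds for $G$. Expansion in powers of $s$ shows that the bounded variables $Hf$ and $Gf$ have equal moments, and hence equal laws. This extends to all simple $f$ by an affine transformation, and the Cramér–Wold device completes the proof. □

The next theorem does not presuppose a power of the likelihood. For arbitrary weights as in (7), consider the updating rule $U(\Lambda,L)=\mathrm EH_\Lambda[L]$. Call the rule *coherent* at $\Pi$ if processing two pieces of data successively or jointly gives the same result:

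$$U\big(U(\Pi,L_1),L_2\big)=U(\Pi,L_1L_2),$$

for all strictly positive simple $L_1,L_2$.

**Theorem 3.3.** *If $U$ is coherent at $\Pi$, then $U(\Pi,L)=\Pi[L^\rho]$ for all strictly positive simple $L$, where $\rho=1-\kappa$. Moreover, $H_\Pi$ is a Dirac measure if $\rho=0$, equals $\Pi$ if $\rho=1$, and has the finite-dimensional distributions of $\mathrm{St}(\rho,\Pi)$ otherwise.*

*Proof.* Write $L=e^f$ and $\Lambda_t=U(\Pi,e^{tf})$. Then $\Lambda_0=\Pi$, and coherence gives $\Lambda_{t+s}=U(\Lambda_t,e^{sf})$. For bounded $g$, the derivative of $s\mapsto H[e^{sf}]g$ is the covariance of $f$ and $g$ under $H[e^{sf}]$, which is bounded uniformly in $H$ and $s$. We may therefore differentiate under the expectation at $s=0$. By Lemma 2.2,

$$\frac d{dt}\Lambda_tg=\mathrm E\operatorname{cov}_{H_{\Lambda_t}}(f,g)=\rho\operatorname{cov}_{\Lambda_t}(f,g).$$

Let $g=1_B$, for a set $B$ on which $f$ has a constant value $b$. The equation becomes $\frac d{dt}\Lambda_t(B)=\rho(b-\Lambda_tf)\Lambda_t(B)$, so that

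$$\Lambda_1(B)=\Pi(B)\,e^{\rho b}\exp\Big(-\rho\int_0^1\Lambda_tf\,dt\Big).$$

The last factor does not depend on $B$. Hence $\Lambda_1=\Pi[L^\rho]$.

If $\kappa=1$, then almost surely one of $w_1,w_2,\ldots$ equals 1. If $\kappa=0$, then $w_0=1$. In the remaining case the second part of the proof of Theorem 3.2 applies. □

The stable weights give a coherent rule, by Theorem 3.1. Thus, among species sampling measures, the coherent averages of Bayes' rule are precisely the pseudo posteriors with $0\le\rho\le1$. For nonatomic $\Pi$, the exponent is the probability that two draws from the random prior are distinct. A related characterization of Poisson processes in [23] starts from invariance of an entire law, whereas here only a mean is constrained.

## 4. General result

From now on $0<\rho<1$ and $G$ is given by (4).

**Theorem 4.1.** *For any dominated model and any prior $\Pi$ there is a function $\xi$ of $(T_j,p_j)_{j\ge1}$ with*

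$$\mathrm P_G\Big(\xi>4+3\log\frac6{\rho(1-\rho)}+9\log t\Big)\le\frac{11}t,\qquad t\ge1,$$

*such that the following holds with $\mathrm P_G$-probability one. For every probability density $q$ with $D(q)<\infty$, the posterior $G(\cdot|\,X)$ is defined $Q$-almost surely, and*

$$\mathrm E_q\int R_\rho(p,q)\,dG(p|\,X)\le D(q)+2\log\big(1+D(q)\big)+\xi .$$

The density $q$ may be chosen after seeing $G$, so as to favour observations that are poorly explained by its heavy atoms. We shall see that such observations are very rare under any fixed reference density. The information inequality then limits how often $q$ can produce them.

Let $m(x)=\int p(x)\,d\Pi(p)$ and $Z(x)=\int p^\rho(x)\,d\Pi(p)$. Then $Z\le m^\rho$, and $Z>0$ if and only if $m>0$. On the set $\mathcal X_0=\{0<m<\infty\}$ define

$$V(x)=Z(x)\inf_j\frac{T_j}{p_j^\rho(x)},$$

and put $V=0$ elsewhere. By Lemma 2.1, $V(x)$ is standard exponential for every $x\in\mathcal X_0$. Hence, for a fixed probability density $\nu$,

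$$\Xi:=\int e^{V/2}\,\nu\,d\mu\qquad\text{satisfies}\qquad \Xi\ge1,\quad \mathrm E_G\,\Xi\le2. \tag{9}$$

Finally let $\tau=\sup_jj/T_j$. By the law of large numbers, $1\le\tau<\infty$ almost surely.

**Lemma 4.1.** *Fix a probability density $\nu$. The following holds with $\mathrm P_G$-probability one, simultaneously for all $\beta\in(\rho,1)$ and all densities $q,\tilde q$ with $Q(\tilde q=0)=0$. If $\mathrm E_q(p/\tilde q)^\beta\le1$ for every $p\in\mathcal P$, and $D(q,\tilde q)$ and $KL(\nu,q)$ are finite, then $G(\cdot|\,X)$ is defined $Q$-almost surely and*

$$\mathrm E_q\int R_\beta\Big(\frac{pq}{\tilde q},q\Big)dG(p|\,X)\le\frac\beta\rho\Big[D(q,\tilde q)+\log\big(2KL(\nu,q)+2\log\Xi\big)\Big]+\log\sum_jT_j^{-\beta/\rho}.$$

*Proof.* Consider the event that $\tau$ and $\Xi$ are finite, and that $V(x)$ and $\int p(x)\,dG(p)$ are positive and finite for $\mu$-almost every $x\in\mathcal X_0$. It has probability one, by Theorem 3.1 and Fubini's theorem, and it does not involve $\beta$, $q$ or $\tilde q$. Fix a realization in this event.

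By Jensen's inequality $\mathrm E_q(p/\tilde q)^\rho\le1$, so that $D(q,\tilde q)$ is well defined. Its finiteness implies $Q(\mathcal X_0)=1$, and hence the posterior is defined. By Lemma 2.3(i),

$$\mathrm E_qV(X)\le2KL(\nu,q)+2\log\Xi. \tag{10}$$

The posterior is $\sum_jW_j\delta_{p_j}$, with weights $W_j$ proportional to

$$u_j=T_j^{-1/\rho}p_j(X)\Big(\frac{V(X)}{Z(X)}\Big)^{1/\rho}.$$

The definition of $V$ says that $\sup_ju_j=1$. Therefore

$$W_j\le u_j\le u_j^\beta=T_j^{-\beta/\rho}\Big(\frac{p_j}{\tilde q}\Big)^\beta(X)\,\Big(\frac{V\tilde q^\rho}Z\Big)^{\beta/\rho}(X). \tag{11}$$

Put $r_j=R_\beta(p_jq/\tilde q,q)=-\log\mathrm E_q(p_j/\tilde q)^\beta\ge0$. If $r_j=\infty$, then $W_j=0$ almost surely, and we omit the index $j$. By Jensen's inequality and (11),

$$\sum_jW_jr_j\le\log\sum_jW_je^{r_j}\le\log\sum_jT_j^{-\beta/\rho}e^{r_j}\Big(\frac{p_j}{\tilde q}\Big)^\beta(X)+\frac\beta\rho\log V(X)+\frac\beta\rho\log\frac{\tilde q^\rho}Z(X).$$

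The sum inside the first logarithm on the right has expectation at most $\sum_jT_j^{-\beta/\rho}$, by the definition of $r_j$. This series is finite because $\tau$ is. The expectation of $V(X)$ is bounded in (10), and the last logarithm has expectation $D(q,\tilde q)$. Thus all three terms have integrable positive parts. We take expectations and apply Jensen's inequality to the first two. □

*Proof of Theorem 4.1.* Apply the lemma with $\tilde q=q$ and $\nu=m$. Write $D=D(q)$. Since $Z\le m^\rho$, we have $KL(m,q)\le D/\rho$.

The lemma holds for all $\beta$ at once, so $\beta$ may depend on $q$. Choose

$$y=\frac1{1+D},\qquad s=\frac{(1-\rho)y}2,\qquad\beta=\rho(1+s)\in(\rho,1).$$

Then

$$\sum_jT_j^{-1-s}\le\tau^2\Big(1+\frac1s\Big)\le\frac{3\tau^2(1+D)}{1-\rho},\qquad \frac{2D}\rho+2\log\Xi\le\frac2\rho(1+D)(1+\log\Xi).$$

It follows that

$$\mathrm E_q\int R_\beta(p,q)\,dG(p|\,X)\le(1+s)\big[D+2\log(1+D)+A\big],\qquad A=\log\frac{6\tau^2(1+\log\Xi)}{\rho(1-\rho)}>0.$$

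Let $\lambda=(1-\beta)/(1-\rho)=1-\rho y/2$. Because $p^\beta q^{1-\beta}=(p^\rho q^{1-\rho})^\lambda p^{1-\lambda}$, Hölder's inequality gives $R_\beta\ge\lambda R_\rho$. Furthermore,

$$\frac{1+s}\lambda\le\Big(1+\frac y2\Big)(1+y)\le1+2y,\qquad 2y\big[D+2\log(1+D)\big]\le2+\frac4e<4 .$$

This proves the bound of the theorem, with

$$\xi=4+3A. \tag{12}$$

The tail bound is trivial for $t\le11$. For larger $t$,

$$\mathrm P_G(\tau>t)\le\sum_j\mathrm P_G(T_j\le j/t)\le\sum_j\frac{(j/t)^j}{j!}\le\sum_j\Big(\frac et\Big)^j\le\frac{2e}t .$$

By (9), also $\mathrm P_G(1+\log\Xi>t)\le2e^{1-t}\le2e/t$. Outside these two events $\tau^2(1+\log\Xi)\le t^3$. Since $4e<11$, the proof is complete. □

The theorem is false with $\Pi$ in place of $G$. Let $q$ be uniform on $\{1,\ldots,M\}$, and let $\Pi$ give mass $1/2$ to $q$ and mass $1/(2M)$ to each of the $M$ degenerate distributions. Then $D(q)\le\log2$. The true posterior of $\Pi$ gives mass $1/2$ to the distribution degenerate at $X$, and so has risk $\frac12(1-\rho)\log M$.

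The leading term is optimal. For $2\le k<M$ let $\mathcal X$ consist of the subsets of size $k$ of $\{1,\ldots,M\}$. Let $q_i$ be uniform on the subsets that contain $i$, and let $\Pi$ be uniform on $\mathcal P=\{q_1,\ldots,q_M\}$. For $l\ne i$,

$$R_\rho(q_l,q_i)=\log\frac{M-1}{k-1}\ge\log\frac Mk=D(q_i).$$

Averaged over $i$, a randomized estimator with values in $\mathcal P$ is correct with probability at most $1/k$. Its risk at some $q_i$ is therefore at least $(1-1/k)D(q_i)$, and both $k$ and $M/k$ can be arbitrarily large.

The proof used the posterior only through the inequality $W_j\le u_j$. For $\sigma>1$, form the stable prior of index $\rho/\sigma$ from the same points. Its pseudo posterior with exponent $\sigma$ has weights proportional to $u_j^\sigma$, and these satisfy the same inequality. Hence Theorem 4.1 holds for these measures too, with the same $\xi$. It also holds for the penalized maximum likelihood estimator that maximizes $\log p_j(X)-\rho^{-1}\log T_j$. By Lemma 2.1 this estimator, which is of the type studied in [3], is under $\mathrm P_G$ an exact draw from $\Pi_\rho(\cdot|\,X)$; compare [18, 19].

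The change of measure also gives a result for other loss functions.

**Proposition 4.1.** *Let $B\subset\mathcal X\times\mathcal P$ be measurable, with sections $B_x$. There is a variable $\zeta\ge0$ with $\mathrm E_G\zeta\le1$ such that almost surely, for all $q$ with $D(q)<\infty$, and with $0/0=0$,*

$$\mathrm E_q\log\Big(1+\frac{G(B_X|\,X)}{\Pi_\rho(B_X|\,X)}\Big)\le\frac{D(q)}\rho+\log(1+\zeta).$$

*Proof.* The quotient $Y(x)$ satisfies $\mathrm E_GY(x)\le1$ on $\mathcal X_0$, by (5). Put $\zeta=\int_{\mathcal X_0} Ym\,d\mu$, and apply Lemma 2.3(i) with $\nu=m$ and $\phi=\log(1+Y)$. □

Thus a data-dependent set, such as the complement of a credible ball in any metric, has small posterior probability under $G$ as soon as $-\log\Pi_\rho(B_X|\,X)$ is of larger order than $1+D(q)$.

## 5. Independent experiments

Let $X_1,X_2,\ldots$ be i.i.d. from $q$, write $X^n=(X_1,\ldots,X_n)$, and let $\mathcal P$ be the model for one observation. We use the same $G$ for every $n$. Condition (3) takes the form

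$$\Pi\big(p:KL(p,q)<\varepsilon^2\big)\ge e^{-cn\varepsilon^2}. \tag{13}$$

**Theorem 5.1.** *For any prior $\Pi$ and almost every $G$ there is a finite constant $\xi$ such that the following hold for all densities $q$.*

(i) *For all $n\ge3$ and $c,\varepsilon>0$ that satisfy (13),*

$$\big(\rho\wedge(1-\rho)\big)\,\mathrm E_q\int h^2(p,q)\,dG(p|\,X^n)\le(\rho+c)\varepsilon^2+\frac{2\log\big(1+(\rho+c)n\varepsilon^2\big)+3\log\log n+\xi}n .$$

(ii) *If $\Pi(p:KL(p,q)<\eta)>0$ for every $\eta>0$, then $G(p:h(p,q)>\delta|\,X^n)\to0$ almost surely under $q$, for every $\delta>0$.*

*Proof.* Apply Theorem 4.1 to the $n$-fold product densities, for every $n$, and give the associated quantities a subscript $n$. By (9) and the Borel–Cantelli lemma, almost surely $\Xi_n\le n^2$ eventually. The variable $\tau$ does not depend on $n$. By (12), therefore, $\xi:=\sup_{n\ge3}(\xi_n-3\log\log n)$ is finite.

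Renyi divergence is additive over products, and $R_\beta\ge(\beta\wedge(1-\beta))h^2$ by Lemma 2.1 of [15]. Since (13) implies $D_n(q)\le(\rho+c)n\varepsilon^2$, assertion (i) follows.

For (ii) fix $\beta\in(\rho,1)$ and put $b=(\beta\wedge(1-\beta))\delta^2$. By (11) the posterior probability in question is at most

$$\Big(V_n\,\frac{\prod_iq^\rho(X_i)}{Z_n}\Big)^{\beta/\rho}\sum_{j:\,h(p_j,q)>\delta}T_j^{-\beta/\rho}\prod_{i=1}^n\Big(\frac{p_j}q\Big)^\beta(X_i).$$

The sum has expectation $O(e^{-nb})$, so almost surely it is eventually below $e^{-nb/2}$. Since $D_n(q)=O(n)$, inequality (10) gives $\mathrm E_qV_n=O(n)$, whence $V_n\le n^3$ eventually. Finally, restrict the integral defining $Z_n$ to $\{p:KL(p,q)<\eta\}$. Jensen's inequality and the strong law show that

$$\limsup_n\frac1n\log\frac{\prod_iq^\rho(X_i)}{Z_n}\le\rho\eta$$

almost surely. It suffices to choose $\eta<b/(2\beta)$. □

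The bound in (i) is of order $\varepsilon^2$ when $n\varepsilon^2\ge\log\log n$. It can be compared with Corollary 4.1 in [15], which contains an entropy term. Because $G$ depends on neither $q$ nor $n$, adaptation is preserved. Every family of Hellinger rates in this range that has been derived for a pseudo posterior by verifying (13) is attained by the true posterior of one fixed prior on the same model, with the same uniformity in $q$.

The randomization can also be made small. For $\theta>0$, the weights of the Pitman–Yor process with parameters $(\rho,\theta)$ have a law equivalent to that of the weights in (4); see [21]. Hence Theorem 5.1 also holds for almost every draw from this process. For such a draw, $G(B)$ has mean $\Pi(B)$ and variance $(1-\rho)\Pi(B)(1-\Pi(B))/(1+\theta)$, which tends to zero as $\theta\to\infty$.

We return to the interpretation (5), which involves a population of priors. A single Bayesian can take the place of the population, because posteriors that concentrate on different parts of the model use independent parts of $G$. For probability measures $\Lambda,\Lambda'$, let $\omega(\Lambda,\Lambda')$ be the total mass of $\Lambda\wedge\Lambda'$.

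**Lemma 5.1.** *Let $L,L'$ be as in Theorem 3.1, and let $f,f'$ take values in $[0,1]$. Then*

$$\big|\operatorname{cov}(G[L]f,\,G[L']f')\big|\le\omega\big(\Pi[L^\rho],\Pi[L'^\rho]\big).$$

*Proof.* Call the two measures on the right $\Lambda$ and $\Lambda'$, and choose $B$ with $\omega=\Lambda(B^c)+\Lambda'(B)$. We may assume $\omega<1$, so that $\Lambda(B)$ and $\Lambda'(B^c)$ are positive. The variables $Y=G[L1_B]f$ and $Y'=G[L'1_{B^c}]f'$ are functions of the Poisson process on disjoint sets, and hence are independent.

Write $F=G[L]f$ and $F'=G[L']f'$. Then $|F-Y|\le G[L](B^c)$, so that $\mathrm E_G|F-Y|\le\Lambda(B^c)$ by Theorem 3.1. Likewise $\mathrm E_G|F'-Y'|\le\Lambda'(B)$. Since all four variables take values in $[0,1]$,

$$|\operatorname{cov}(F,F')|=|\operatorname{cov}(F-Y,F')+\operatorname{cov}(Y,F'-Y')|\le\mathrm E_G|F-Y|+\mathrm E_G|F'-Y'|\le\omega.\qquad\square$$

Suppose now that the densities in $\mathcal P$ are strictly positive. Fix $q$, and define

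$$d^2(p,p')=\mathrm E_q\Big[\Big(\log\frac p{p'}(X_1)-\log\frac p{p'}(X_2)\Big)^2\wedge1\Big].$$

**Theorem 5.2.** *Assume that $\sqrt n\,d(p,p')\to\infty$ in probability when $p,p'$ are conditionally independent draws from $\Pi_\rho(\cdot|\,X^n)$. Then, for any measurable functions $f_n:\mathcal P\times\mathcal X^n\to[0,1]$,*

$$\mathrm E_G\mathrm E_q\Big[\frac1N\sum_{n=1}^N\Big(\int f_n(p,X^n)\,dG(p|\,X^n)-\int f_n(p,X^n)\,d\Pi_\rho(p|\,X^n)\Big)\Big]^2\to0 .$$

*Proof.* Write $\Lambda_n=\Pi_\rho(\cdot|\,X^n)$. Given the data, the summands have mean zero, by (5). By Lemma 5.1 the left side is at most $N^{-2}\sum_{n,l\le N}\mathrm E_q\,\omega(\Lambda_n,\Lambda_l)$. For $\eta>0$, the pairs with $n\wedge l\le\eta N$ or $|n-l|\le\eta N$ contribute at most $4\eta+o(1)$. It therefore suffices to show that $\mathrm E_q\,\omega(\Lambda_n,\Lambda_l)\to0$ as $n\to\infty$, uniformly in $l\ge(1+\eta)n$.

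The density $g=d\Lambda_l/d\Lambda_n$ is proportional to $\prod_{n<i\le l}p^\rho(X_i)$. For $t\ge1$, Markov's inequality gives

$$\omega(\Lambda_n,\Lambda_l)=\Lambda_n(g\wedge1)\le2e^{-t}+\Lambda_n\big(|\log g|\le t\big).$$

The square of the last term is at most

$$(\Lambda_n\times\Lambda_n)\Big((p,p'):\Big|\sum_{n<i\le l}\log\frac p{p'}(X_i)\Big|\le\frac{2t}\rho\Big). \tag{14}$$

By Esseen's inequality [9], a sum of $k$ i.i.d. variables $Y_i$ falls in a given interval of length $a\ge1$ with probability at most $Ca\big(k\,\mathrm E[(Y_1-Y_2)^2\wedge1]\big)^{-1/2}$, for a universal constant $C$. The observations in (14) are independent of $\Lambda_n$. Hence the expectation of (14) is at most

$$\mathrm E_q\iint\Big(1\wedge\frac{4Ct}{\rho\sqrt{\eta n}\,d(p,p')}\Big)\,d\Lambda_n(p)\,d\Lambda_n(p'),$$

which tends to zero by assumption. Finally let $t\to\infty$. □

The assumption says that the spread of the pseudo posterior is of larger order than in a parametric problem. As an example, let $X_i\sim N(\theta,I)$ on $\mathbb R^\infty$, with $\theta\in\ell_2$, and let $\Pi=\bigotimes_kN(0,\lambda_k)$ for summable $\lambda_k>0$. Then $d\asymp\|\theta-\theta'\|\wedge1$, and $n\|\theta-\theta'\|^2$ is distributed as $\sum_k2n\lambda_k(1+\rho n\lambda_k)^{-1}N_k^2$, for independent standard normal $N_k$. This tends to infinity, so the assumption holds at every true parameter.

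If $f_n$ is the indicator of a set of pseudo posterior probability $0.95$, then the theorem says that the successive true posterior probabilities of these sets, under the single prior $G$, have an average that tends to $0.95$ in probability.

## 6. Misspecification

If $q$ is far from the model, then $D_n(q)$ is of order $n$ and Theorem 5.1 is uninformative. As in [14] and Section 5 of [15], we then compare $p$ with a density $\tilde q$, usually the Kullback–Leibler projection of $q$ on $\mathcal P$. We assume that, for some $\beta$,

$$\mathrm E_q(p/\tilde q)^\beta(X_1)\le1\qquad\text{for all }p\in\mathcal P. \tag{15}$$

This is the central condition of [11], under which pseudo posteriors with exponent below $\beta$ are known to concentrate. The divergence of the data from a reference density now grows linearly in $n$, but only its logarithm enters Lemma 4.1.

**Theorem 6.1.** *Fix a probability density $\nu$ for one observation. For almost every $G$ there is a finite constant $\xi$ with the following property. Let $q$ be any density with $KL(\nu,q)<\infty$, let $\tilde q$ be a density with $Q(\tilde q=0)=0$, and suppose that (15) holds for some $\beta\in(\rho,1)$. Then, for all $n$ and $c,\varepsilon>0$ with $\Pi\big(p:\mathrm E_q\log(\tilde q/p)(X_1)<\varepsilon^2\big)\ge e^{-cn\varepsilon^2}$,*

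$$\mathrm E_q\int R_\beta\Big(\frac{pq}{\tilde q},q\Big)dG(p|\,X^n)\le\frac\beta\rho(\rho+c)\varepsilon^2+\frac\beta{\rho n}\log\big(2n(KL(\nu,q)+\xi)\big)+\frac1n\log\sum_jT_j^{-\beta/\rho}.$$

*Proof.* For every $n$ apply Lemma 4.1 to the product densities, with the $n$-fold product of $\nu$ as reference density. As before, $\Xi_n\le n^2$ eventually, so that $\xi=\sup_nn^{-1}\log\Xi_n$ is finite. Condition (15) is preserved under products, and $R_\beta$ and $KL$ are additive. By Lemma 2.3(ii), $D_n(q,\tilde q)\le(\rho+c)n\varepsilon^2$. Divide by $n$. □

For fixed $q$ and $\beta$ the bound is of order $\varepsilon^2+(\log n)/n$. If $\mathcal P$ is convex and $\tilde q\in\mathcal P$ attains a finite minimum of $p\mapsto KL(p,q)$, then $\mathrm E_q(p/\tilde q)\le1$ for all $p\in\mathcal P$; see [14]. In that case (15) holds for every $\beta<1$, and

$$R_{1/2}(pq/\tilde q,q)\ge\tfrac12\int\big(\sqrt{p/\tilde q}-1\big)^2q\,d\mu .$$

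Thus for $\rho<1/2$ the true posterior of $G$ contracts to $\tilde q$ in this weighted Hellinger distance, without the covering numbers for testing that are used in [14]. For nonconvex models, (15) may hold only for small $\beta$, or not at all. When it holds, the theorem requires the index $\rho$ of the prior to be chosen below $\beta$, just as the exponent of a pseudo posterior would be.
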